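# The randomness–accuracy tradeoff for approximately private counting queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mechanisms of Canonne, Su and Vadhan and of Ghentiyala answer $d$ counting queries privately with few random bits, at a cost in accuracy. We determine the optimal tradeoff under $(\varepsilon,\delta)$-differential privacy, including its leading constant. Suppose that $\varepsilon\le1$, that $\log(d/\varepsilon)\ll\log(1/\delta)\ll d/\log d$, and that the error $\alpha$ is asymptotically larger than that of the Gaussian mechanism. Then a mechanism for datasets of every size needs
$$\Big(1+\min\Big\{1,\frac{d}{2\varepsilon\alpha}\Big\}+o(1)\Big)\log_2\frac1\delta$$
random bits in the worst case, and this many suffice. The expected number of bits has a threshold instead: it jumps from $O(\log(d/\varepsilon))$ to order $\log(1/\delta)$ as the error drops below $d/(2\varepsilon)$.

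The matching mechanisms are not efficient. For errors above a large constant times $d/\varepsilon$, we give a polynomial time mechanism that achieves the worst-case tradeoff up to a constant factor in the error. For mechanisms that see only the counts, our lower bounds use datasets of polynomial size. For arbitrary mechanisms they use exponentially large datasets, and we show that polynomial size is not enough.

## 1 Introduction

A differentially private algorithm [DMNS06] hides each person's contribution behind its own coin flips. Large deployments consume a great many of them [GL20], so it is natural to ask how many are needed.

Canonne, Su and Vadhan [CSV25] posed this question for counting queries. A dataset $x$ is a sequence of rows in $\{0,1\}^d$, and the goal is to approximate their sum in every coordinate. They showed that about $\log d$ bits in expectation give error $\mathrm{poly}(d)/\varepsilon$, and that this many are needed when $\varepsilon,\delta\le1/\mathrm{poly}(d)$. Ghentiyala [Ghe25] obtained a similar upper bound in polynomial time by rounding to a randomly shifted grid. His $(\varepsilon,\delta)$-private mechanism has error $\tilde O(s\sqrt{d\log(1/\delta)}/\varepsilon)$ and uses $\tilde O(d/s)+O(\log s)$ bits in expectation. He points out that it has no worst-case bound on the number of bits, and that lower bounds were known only through rounding schemes.

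Two later papers are closely related. Kalinin and Pagh [KP26] study a model with free public coins and prove a one-dimensional lower bound there. Ghentiyala, Kamath, Kumar and Manurangsi [GKKM26] show that under pure privacy, $O(\log d)$ expected bits already give the optimal error $O(d/\varepsilon)$. Their polynomial time version has error $O(d\log d/\varepsilon)$.

These results do not determine the worst-case number of bits. They also leave a large gap for errors below $d/\varepsilon$, which are the main reason to use approximate privacy. We show that a tradeoff remains in both places, and we compute it.

### 1.1 Our results

We write $R_0(\mathcal M)$ for the worst-case number of random bits used by $\mathcal M$, and $R(\mathcal M)$ for the expected number. Logarithms are binary unless written $\ln$. A mechanism is *count-based* if its output distribution depends only on $|x|$ and $\mathrm{sum}(x)$. All the mechanisms mentioned above are count-based.

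#### 1.1.1 The optimal tradeoff

The earlier worst-case bound is the following.

**Theorem 1.1 ([CSV25]).** For $s\in\mathbb N$ and $\delta<1/d$, there is an $(\varepsilon,\delta)$-DP mechanism with $R_0\le\lceil d/s\rceil\log(s+1)+\log(1/\delta)+O(1)$ that is $(\alpha,\beta)$-accurate for $\alpha=O(\sqrt d\log(1/\delta)(s+\log(d/\beta))/\varepsilon)$.

In our asymptotic statements $d\to\infty$, and $\varepsilon\in(0,1]$, $\delta$ and $\alpha$ depend on $d$ in such a way that
$$\log\frac d\varepsilon=o\Big(\log\frac1\delta\Big),\qquad \log\frac1\delta=o\Big(\frac d{\log d}\Big),\qquad \alpha=\omega\Big(\frac{\sqrt{d\log d\,\log(1/\delta)}}{\varepsilon}\Big).\tag{1}$$
The last expression is the error of the Gaussian mechanism. It is within a factor $O(\sqrt{\log d})$ of the best error possible with unlimited randomness [SU16]. We put
$$\rho=\frac d{2\varepsilon\alpha}.$$

**Theorem 1.2.** Assume (1), and fix $\beta\in[0,1)$ and $\zeta>0$. Let $R_0^*$ and $R^*$ be the infima of $R_0$ and $R$ over all $(\varepsilon,\delta)$-DP, $(\alpha,\beta)$-accurate mechanisms on $(\{0,1\}^d)^*$, efficient or not. Then:

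1. $R_0^*=(1+\min\{1,\rho\}+o(1))\log(1/\delta)$.
2. If $\rho\le1-\zeta$, then $R^*=O(\log(d/\varepsilon))$. If $\rho\ge1+\zeta$, then $R^*=(1-\beta+o(1))\log(1/\delta)$.

The upper bounds are attained by count-based mechanisms.

For example, take $\varepsilon=1$, $\beta=0$ and $\delta=2^{-\sqrt d}$. Up to factors $1+o(1)$, the optimal costs are as follows.

| Error | Worst-case bits | Expected bits |
|---|---|---|
| $5d$ | $1.1\sqrt d$ | $O(\log d)$ |
| $d$ | $1.5\sqrt d$ | $O(\log d)$ |
| from $d^{3/4}\log d$ to $0.49d$ | $2\sqrt d$ | $\sqrt d$ |

At error $d^{3/4}\log d$, the bound of [Ghe25] is nearly linear in $d$, and Theorem 1.1 and [GKKM26] do not apply.

The worst-case lower bound also has a non-asymptotic form. Unlike the $\log d$ bound of [CSV25], it holds for constant $\varepsilon$.

**Theorem 1.3.** Let $\varepsilon\in(0,1]$, $2^{-d}\le\delta\le1/2$ and $\beta<1$. Put $\ell=\lfloor2\alpha\rfloor+1+\lceil\ln(1/\delta)/\varepsilon\rceil$. Every $(\varepsilon,\delta)$-DP, $(\alpha,\beta)$-accurate mechanism has $R_0\ge\log(1/\delta)$ and
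$$R_0\ge\Big(1+\min\Big\{1,\frac d{\varepsilon\ell}\Big\}\Big)\log\frac1\delta-\log\frac{45\,\ell^2}{(1-\beta)\varepsilon}.$$
The proof uses only datasets with at most $2\ell\cdot4^d$ rows. For count-based mechanisms it uses at most $4\ell(d+1)$ rows.

#### 1.1.2 Polynomial time

**Theorem 1.4.** Let $d,s\in\mathbb N$, $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. There is a count-based $(\varepsilon,\delta)$-DP mechanism that is $(\alpha,0)$-accurate, with
$$\alpha=O\Big(\frac{sd+\log\frac1{\varepsilon\delta}}{\varepsilon}\Big)\qquad\text{and}\qquad R_0\le\Big(1+\frac1s\Big)\log\frac\alpha\delta+O(1).$$
On $n$ rows, its worst-case running time is $\mathrm{poly}(n,d,s,1/\varepsilon,\log(1/\delta))$.

Like the mechanism of [Ghe25], this one rounds to a shifted grid and is always accurate. Its bounds on time and randomness hold on every run, although its time is polynomial in $s$ and $1/\varepsilon$ rather than in their logarithms. Under (1) and for fixed $s$, Theorem 1.2 shows that the coefficient $1/s$ is optimal up to an absolute constant.

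#### 1.1.3 Small datasets

The distinction between count-based and arbitrary mechanisms in Theorem 1.3 is necessary.

**Theorem 1.5.** Assume (1), $\alpha=\Omega(d/\varepsilon)$ and $\log n=o(\log(1/\delta))$. There is an inefficient mechanism for datasets of at most $n$ rows that is $(\varepsilon,\delta)$-DP and $(\alpha,0)$-accurate, and has $R_0\le(1+o(1))\log(1/\delta)$.

So at error $d/(4\varepsilon)$ and $n=(d/\varepsilon)^3$, looking at the individual rows halves the number of bits needed.

### 1.2 Technique

A mechanism with $S$ possible outputs on each dataset can be run with about $\log(S/\delta)$ bits. The converse nearly holds too. If only $q$ bits are used, then one insertion can bring at most $\delta2^q$ new outputs into the support. Yet all the nearby outputs must be replaced within $O(\alpha)$ insertions. The problem is therefore to find the least $S$, which turns out to be about $\delta^{-\min\{1,\rho\}}$.

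For the lower bound, an output of probability $e^{-t}$ stays in the support for about $(\ln(1/\delta)-t)/\varepsilon$ insertions. The datasets on which it is accurate have their sums in a box of side $2\alpha$. We show that every such set of datasets grows by a factor of about $e^{d/(2\alpha)}=e^{\rho\varepsilon}$ with each insertion. Hence $e^t$ outputs of probability $e^{-t}$ force a support of size $e^{t+\rho(\ln(1/\delta)-t)}$. The growth estimate is a discrete Brunn–Minkowski inequality, proved by the double counting familiar from the LYM inequality. Volume arguments for privacy go back to Hardt and Talwar [HT10].

For the upper bound, we run the exponential mechanism [MT07] on a random periodic set of centers. This starting point is that of [GKKM26], which builds on random coverings [ER62]; see also the Poisson sampling of [LCÖL24]. The new ingredient is a weight with two slopes. Outputs of probability above $\delta$ must change slowly in every direction, so the weight first decays gently. Below $\delta$, a few outputs may change abruptly in each direction. On a rounded cube, a fixed direction is almost tangent to almost all of the boundary, so the weight can then fall steeply. We round the cube with an $\ell_p$ norm, as in the generalized Gaussian mechanisms of [GZ21].

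## 2 Preliminaries

Throughout, $\Lambda=\ln(1/\delta)$ and $0<\varepsilon\le1$.

### 2.1 Differential privacy

Let $d_{\rm ID}(x,x')$ be the least number of row insertions and deletions that turn $x$ into $x'$. Datasets at distance one are *adjacent*. A mechanism is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(x)\in E]\le e^\varepsilon\Pr[\mathcal M(x')\in E]+\delta$ for all adjacent $x,x'$ and all $E$. It is $(\alpha,\beta)$-accurate if $\Pr[\|\mathcal M(x)-\mathrm{sum}(x)\|_\infty>\alpha]\le\beta$ for all $x$.

The quantity $\Pr[\mathcal M(x)=y]+\delta/(e^\varepsilon-1)$ changes by a factor of at most $e^\varepsilon$ between adjacent datasets. So if $d_{\rm ID}(x,x')\le k$, then
$$\Pr[\mathcal M(x')=y]\ge e^{-\varepsilon k}\Pr[\mathcal M(x)=y]-\delta/\varepsilon.\tag{2}$$

### 2.2 Randomness complexity

A mechanism flips fair coins and halts with probability one. Both $R_0$ and $R$ are suprema over datasets. Outside Section 5 we place no computational restriction on mechanisms.

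An output of probability $q$ can be produced only after at least $\log(1/q)$ flips. Conversely, a discrete distribution of entropy $H$ can be sampled with at most $H+2$ flips in expectation [KY76].

### 2.3 Sampling

The first lemma uses the standard statistical distance argument, as in [Ghe25].

**Lemma 2.1.** Let $\mathcal M$ be $(\varepsilon,\delta/2)$-DP and $(\alpha,0)$-accurate, with at most $S$ possible outputs on each dataset. Then there is an $(\varepsilon,\delta)$-DP, $(\alpha,0)$-accurate mechanism with $R_0\le\lceil\log(8S/\delta)\rceil$.

*Proof.* Let $Q=2^{\lceil\log(8S/\delta)\rceil}$. Divide $[0,1)$ into intervals whose lengths are the output probabilities, in any order. Return the output whose interval contains a uniform point of $\{0,1/Q,\dots,1-1/Q\}$. This creates no new outputs and moves the distribution by at most $S/Q$ in statistical distance. The second privacy parameter therefore grows by at most $(1+e^\varepsilon)S/Q\le\delta/2$. ∎

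**Lemma 2.2.** Let $P\in\mathbb N$, $\lambda>0$ and $\gamma\in(0,1)$. Let $f_1,\dots,f_m:\mathbb R^{d+1}\to[0,1]$ be measurable and vanish outside $(-P/2,P/2)^{d+1}$. There is a locally finite set $\mathcal C$ such that, for all $j$ and all $u\in\mathbb Z^{d+1}$,
$$\Big|\sum_{c\in\mathcal C}f_j(u-c)-\lambda\!\int\! f_j\Big|\le\gamma\lambda\!\int\! f_j+\Gamma,\qquad\text{where }\Gamma=\frac{\ln(4mP^{d+1})}\gamma.$$

*Proof.* Take a Poisson process of intensity $\lambda$ on $(\mathbb R/P\mathbb Z)^{d+1}$ and extend it periodically. Fix $j$ and $u$, let $X$ be the sum, and let $\mu=\lambda\int f_j$. For $t=\pm\gamma$,
$$\mathbb E e^{tX}=\exp\Big(\lambda\!\int(e^{tf_j}-1)\Big)\le e^{\mu(t+t^2)}.$$
Markov's inequality gives $\Pr[|X-\mu|>\gamma\mu+\Gamma]\le2e^{-\gamma\Gamma}$. Now take a union bound over $j$ and the $P^{d+1}$ residue classes of $u$. ∎

## 3 Lower bounds

We prove Theorem 1.3 and the lower bounds of Theorem 1.2. Put
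$$L=\lfloor2\alpha\rfloor+1,\qquad K=\lceil\Lambda/\varepsilon\rceil,\qquad\ell=L+K,\qquad\theta=\min\{1,d/(\varepsilon\ell)\}.$$

*Proof of Theorem 1.3.* Combine Lemmas 3.2 and 3.3, using $6e^2<45$. The dataset sizes are computed in Section 3.1. ∎

*Proof of the lower bounds in Theorem 1.2.* Under (1) we have $\Lambda/\varepsilon=o(\alpha)$. Thus $\ell=(2+o(1))\alpha$ and $\theta=\min\{1,\rho\}-o(1)$. If $\alpha\le d^2/\varepsilon$, the term subtracted in Theorem 1.3 is $o(\Lambda)$. Otherwise $\rho=o(1)$, and $R_0\ge\log(1/\delta)$ suffices. The bound on $R^*$ is Lemma 3.4. ∎

### 3.1 States and expansion

We describe datasets by *states* $h\in\mathbb Z^N$, in one of two ways. In both, $M=2\ell N$.

- For an arbitrary mechanism, $N=2^d$ and $h$ is the histogram of a dataset whose rows are sorted. Inserting row $a$ adds the unit vector $g_a$ indexed by $a$. Let $W'$ consist of the integer points of $[0,M)^N$.
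- For a count-based mechanism, $N=d+1$ and $h=(|x|,\mathrm{sum}(x))$. Inserting row $a$ adds $g_a=(1,a)$. Let $W'$ consist of the integer points of $[M,2M)\times[0,M)^d$.

Every $h\in W'$ is the state of a dataset, and we write $p_h$ for its output distribution. The sum is a linear function $\pi(h)$ of the state, with $\pi(g_a)=a$. We use only states in $W'$ and, in the second case, states one insertion away from $W'$. These have at most $NM=2\ell\cdot4^d$ rows in the first case and at most $2M=4\ell(d+1)$ rows in the second.

Let $W\subseteq W'$ be the box with the same lowest corner and side $M-K$. Each $g_a$ lies in $\{0,1\}^N$, so up to $K$ insertions starting in $W$ stay in $W'$. Also $|W|/|W'|\ge1-KN/M\ge1/2$.

For a set $A$ of states, let $A^{+k}$ be the set of states reached from $A$ by $k$ insertions.

**Lemma 3.1.** Let $A$ be finite, with $\pi(A)\subseteq b+\{0,\dots,L-1\}^d$. Then $\pi(A^{+k})\subseteq b+\{0,\dots,L+k-1\}^d$ and $|A^{+k}|\ge(1+k/L)^d|A|$. In particular, $|A^{+k}|\ge e^{dk/\ell}|A|$ for $k\le K$.

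*Proof.* The inclusion is clear. For the size bound it suffices to treat $k=1$ with arbitrary $L$, since the factors telescope. Put
$$\phi_0(s)=\frac{L-s}{L+1},\qquad\phi_1(s)=\frac{s+1}{L+1}.$$
Each $h\in A$ with $\pi(h)=b+s$ sends mass $\prod_i\phi_{a_i}(s_i)$ to $h+g_a$, for every $a\in\{0,1\}^d$. It sends one unit in total.

A state $h'$ with $\pi(h')=b+s'$ receives mass only from the states $h'-g_a$. It therefore receives at most
$$\prod_i\big(\phi_0(s'_i)+\phi_1(s'_i-1)\big)=\Big(\frac L{L+1}\Big)^d.$$
This proves the size bound. The last claim follows from $\ln(1+k/L)\ge k/(L+k)$. ∎

For an output $y$, define $b(y)_i=\lceil y_i-\alpha\rceil$. If $y$ is accurate at $h$, then $\pi(h)\in b(y)+\{0,\dots,L-1\}^d$. We call $y$ *near* $h$ if $\pi(h)\in b(y)+\{0,\dots,\ell-1\}^d$.

### 3.2 Worst-case randomness

Let $\bar S$ be the average, over $h\in W'$, of the number of outputs near $h$ with $p_h(y)>0$.

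**Lemma 3.2.** $\bar S\ge(1-\beta)\,\varepsilon\,\delta^{-\theta}/(2e^2\ell)$.

*Proof.* Let $J=\lceil\Lambda\rceil+1\le\ell$. Partition $(0,1]$ into $I_j=(e^{-j},e^{1-j}]$ for $1\le j<J$ and $I_J=(0,e^{1-J}]$. For some $j$, the accurate outputs with probability in $I_j$ have total probability at least $(1-\beta)/J$, on average over $W$. Put
$$A_y=\{h\in W:\ y\text{ is accurate at }h\text{ and }p_h(y)\in I_j\}.$$
Then $\sum_y|A_y|\ge(1-\beta)e^{j-1}|W|/J$.

Let $k=\max\{0,\lfloor(\Lambda-j+\ln\varepsilon)/\varepsilon\rfloor\}$, so that $k\le K$. The output $y$ is near every $h'\in A_y^{+k}$. Moreover $p_{h'}(y)>0$. This is immediate if $k=0$. If $k\ge1$, then $j<J$ and $e^{-\varepsilon k}e^{-j}\ge\delta/\varepsilon$, so it follows from (2).

By Lemma 3.1 and $\varepsilon k\ge\Lambda-j+\ln\varepsilon-1$,
$$\bar S\ge\frac{e^{\theta\varepsilon k}}{|W'|}\sum_y|A_y|\ge\frac{1-\beta}{2\ell}\,e^{j-1+\theta(\Lambda-j+\ln\varepsilon-1)}\ge\frac{(1-\beta)\,\varepsilon\,\delta^{-\theta}}{2e^2\ell}.\qquad∎$$

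**Lemma 3.3.** Let $Q=2^{R_0}$ and $\delta\ge2^{-d}$. Then $\delta Q\ge1$ and $\delta Q\ge\bar S/(3\ell)$.

*Proof.* Every possible output has probability at least $1/Q$. For adjacent datasets, the outputs possible on the second but not on the first have total probability at most $\delta$. So there are at most $\delta Q$ of them.

In both state spaces there are coordinate vectors $f_1,\dots,f_d$ with $\pi(f_i)=e_i$. They are $g_{e_i}$ in the first case and $g_{e_i}-g_0$ in the second. A step along $f_i$ thus costs at most two insertions or deletions.

Since $2\ell$ divides $M$, we can partition $W'$ into blocks $\{h+\ell\sum_i\sigma_if_i:\sigma\in\{0,1\}^d\}$. No output is near two states of one block. Hence the supports on some block contain at least $2^d\bar S$ distinct outputs. By accuracy they also contain at least $2^d$.

Visit this block in Gray code order, using at most $2\ell\cdot2^d$ insertions and deletions. The first support has at most $Q$ elements, so
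$$2^d\max\{1,\bar S\}\le Q+2\ell\cdot2^d\lfloor\delta Q\rfloor.$$
Dividing by $2^d$ gives $\max\{1,\bar S\}\le\delta Q+2\ell\lfloor\delta Q\rfloor$, which implies both claims. ∎

The first claim is the familiar observation that fewer than $\log(1/\delta)$ bits force all supports to coincide (cf. [CSV25]).

### 3.3 Expected randomness

**Lemma 3.4.** Under (1), if $\rho\ge1+\zeta$, then $R\ge(1-\beta-o(1))\log(1/\delta)$.

*Proof.* Let $k=\lceil\sqrt\Lambda/\varepsilon\rceil\le K$ and $\tau=2e^{\varepsilon k}\delta/\varepsilon=\delta^{1-o(1)}$. Let $A_y$ now be the set of $h\in W$ at which $y$ is accurate and $p_h(y)\ge\tau$. By (2), any $k$ insertions from such an $h$ leave $y$ with probability at least $e^{-\varepsilon k}p_h(y)/2$.

Apply Lemma 3.1 to each level set $\{h\in A_y:p_h(y)>t\}$ and integrate over $t$. This gives
$$\sum_{h'\in W'}p_{h'}(y)\ge\tfrac12e^{(d/\ell-\varepsilon)k}\sum_{h\in A_y}p_h(y).$$
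Now sum over $y$. For large $d$ we have $d/\ell\ge(1+\zeta/2)\varepsilon$. So at some $h\in W$, the accurate outputs of probability at least $\tau$ have total probability at most $4e^{-\zeta\sqrt\Lambda/2}=o(1)$.

At this state, outputs of probability below $\tau$ have total probability at least $1-\beta-o(1)$. Each requires more than $\log(1/\tau)$ flips. ∎

## 4 A matching mechanism

Fix $\eta\in(0,1/100)$. We assume (1), and that $d$ is large enough in terms of $\eta$. We may also assume $\alpha\le d^2/\varepsilon$, since reducing a larger $\alpha$ to this value changes $\rho$ by $o(1)$. Write $\nu=d/\varepsilon$. Every fixed power of $\nu$ is $\delta^{-o(1)}$.

*Proof of the upper bounds in Theorem 1.2.* Lemmas 4.1, 4.3 and 4.4, together with Lemma 2.1, give $R_0^*\le(1+\min\{1,\rho\}+8\eta)\log(1/\delta)+4$. Lemma 4.2 bounds $R^*$ when $\rho\le1-\zeta$.

For the other bound on $R^*$, return $0$ with probability $\beta$ and run Mechanism 1 otherwise. By Lemma 4.1, the entropy is at most $1+(1-\beta)(1+8\eta)\log(1/\delta)$. Finally, $\eta$ was arbitrary. ∎

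### 4.1 The algorithm

Define
$$u(x)=\big(|x|,\ 2\,\mathrm{sum}(x)-|x|\mathbf 1\big)\in\mathbb Z^{1+d}.$$
Between adjacent datasets, $u$ changes by a vector $v\in\{\pm1\}^{1+d}$. We write points of $\mathbb R^{1+d}$ as $z=(z_0,\bar z)$.

Let $p=\lceil(\ln d)/\eta\rceil$, and let $\|\cdot\|$ be the $\ell_p$ norm on $\mathbb R^d$. Then $\|\bar v\|=d^{1/p}\le e^\eta$. Set
$$\varepsilon_1=(1-\eta)\varepsilon,\qquad T=3\Lambda,\qquad\kappa=\frac\eta{\max\{1,\rho\}},\qquad\Lambda_0=\begin{cases}\Lambda&\text{if }\rho\le1,\\0&\text{if }\rho>1,\end{cases}$$
$$r_3=2\alpha-\frac T{\varepsilon_1},\qquad r_2=r_3-\frac{\kappa T}{\varepsilon_1},\qquad r_1=r_2-\frac{d^{1/p}\Lambda_0}{\varepsilon_1}.$$
All three radii are $(2-o(1))\alpha$. The cost and the weight of a displacement $z$ are
$$\varphi(z)=\varepsilon_1\max\Big\{|z_0|,\ \frac{\|\bar z\|-r_1}{d^{1/p}},\ \frac{\|\bar z\|-r_2}\kappa\Big\},\qquad w(z)=e^{-\varphi(z)}\,\mathbf 1[\varphi(z)\le T].$$
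For $v\in\{\pm1\}^{1+d}$, the exceptional set is
$$E_v=\{z:\ \varphi(z)\le T\text{ and }\varphi(z+v)>\varphi(z)+\varepsilon_1\}.$$

Let $V(r)$ be the volume of the $\ell_p$ ball of radius $r$ in $\mathbb R^d$. Apply Lemma 2.2 with
$$\lambda=\nu^4e^{\Lambda-\Lambda_0}/V(r_1),\qquad\gamma=\eta\varepsilon/10,\qquad P=\lceil4\alpha\rceil+1.$$
The functions are $w$, the indicators of the sets $E_v$, and the indicators of $\{\varphi\le\min(t,T)\}$ for $t=1,\dots,\lceil T\rceil$. We obtain a fixed set of centers $\mathcal C$, and $\Gamma=O(\nu\ln\nu/\eta)\le\nu^2$.

> **Mechanism 1.** On input $x$, choose $c\in\mathcal C$ with probability proportional to $w(u(x)-c)$. Return $(\bar c+c_0\mathbf 1)/2$.

Let $Z(u)=\sum_cw(u-c)$ and $\mu=\lambda\int w$. We have $w\ge1/e$ whenever $|z_0|\le1$ and $\|\bar z\|\le r_1$. Hence $\mu\ge\nu^4e^{\Lambda-\Lambda_0}/2$ and $\Gamma\le\gamma\mu$. So for every integer point $u$,
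$$|Z(u)-\mu|\le2\gamma\mu\qquad\text{and}\qquad Z(u)\ge\nu^4e^{\Lambda-\Lambda_0}/4\ge1.\tag{3}$$

### 4.2 Randomness complexity

Put $\rho'=(1+3\eta)\rho$. Then $d\cdot d^{1/p}/(\varepsilon_1r_1)\le\rho'$. Since $V(r)/V(r_1)\le e^{d(r-r_1)/r_1}$ and $\rho'\kappa T\le4\eta\Lambda$, we get $V(r_3)/V(r_1)\le e^{\rho'\Lambda_0+4\eta\Lambda}$.

The set $\{\varphi\le T\}$ lies in the cylinder $Y=\{|z_0|\le T/\varepsilon_1,\ \|\bar z\|\le r_3\}$. Using $T/\varepsilon_1\le\nu$, we find
$$\lambda\,\mathrm{vol}(Y)\le2\nu^5e^{\Lambda-\Lambda_0+\rho'\Lambda_0+4\eta\Lambda}\le2\nu^5\,\delta^{-\min\{1,\rho\}-7\eta}.\tag{4}$$

**Lemma 4.1.** On every dataset, at most $S=\delta^{-\min\{1,\rho\}-8\eta}$ centers have positive probability.

*Proof.* By the choice of $\mathcal C$, their number is at most $2\lambda\,\mathrm{vol}(Y)+\Gamma$. Now apply (4). ∎

**Lemma 4.2.** If $\rho\le1-\zeta$ and $\eta\le\zeta/6$, then Mechanism 1 has entropy $O(\log\nu)$ on every dataset. It can therefore be run with $R=O(\log\nu)$.

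*Proof.* Here $\Lambda_0=\Lambda$ and $\rho'\le1-\zeta/2$. If $\varphi(z)\le t$, then $\|\bar z\|\le r_1+d^{1/p}t/\varepsilon_1$. So for each integer $t\ge1$, at most $5\nu^5e^{\rho't}$ centers have cost at most $\min(t,T)$. Summing a geometric series gives
$$\sum_{c:\ \varphi(u-c)\le T}e^{-(1-\zeta/4)\varphi(u-c)}=O(\nu^5).$$
Hence $Z=O(\nu^5)$, and the cost of the chosen center satisfies $\mathbb Ee^{\zeta\varphi/4}=O(\nu^5)$. The entropy of the center, in nats, is $\ln Z+\mathbb E\varphi$. By Jensen's inequality this is $O(\ln\nu)$. ∎

### 4.3 Privacy

**Lemma 4.3.** Mechanism 1 is $(\varepsilon,\delta/2)$-DP.

*Proof.* Consider adjacent datasets with statistics $u$ and $u+v$. We first study a point $z\in E_v$. Adding $v$ changes each of the first two terms in the maximum defining $\varphi$ by at most one. The increase in cost must therefore come from the third term, so
$$\|\bar z+\bar v\|>\|\bar z\|+\kappa\qquad\text{and}\qquad\|\bar z+\bar v\|>r_2.$$
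The second inequality gives $\|\bar z\|>r_2-d^{1/p}$. This has two consequences. First, $\varphi(z)\ge\Lambda_0-1$. Second, $\|\bar z\|\ge(1-1/p)r_3$, because
$$\kappa T/\varepsilon_1+d^{1/p}=O(\alpha\Lambda/d+1)=o(\alpha/p).$$

By (1),
$$\kappa r_3\ge\eta\min\{\alpha,\,2\varepsilon\alpha^2/d\}=\omega(p),\qquad\frac{\kappa^2d}p=\frac{\eta^2}p\min\Big\{d,\frac{4\varepsilon^2\alpha^2}d\Big\}=\omega(\Lambda).$$
Lemma A.1 now gives $\mathrm{vol}(E_v)\le\delta^3\,\mathrm{vol}(Y)$, so $\lambda\,\mathrm{vol}(E_v)\le1$ by (4). Hence at most $2+\Gamma\le2\nu^2$ centers have $u-c\in E_v$. By (3), their total probability is at most
$$\frac{2\nu^2e^{1-\Lambda_0}}{\nu^4e^{\Lambda-\Lambda_0}/4}=\frac{8e\,\delta}{\nu^2}\le\frac\delta4.$$

The centers with cost in $(T-1,T]$ have total probability at most $Se^{1-T}\le\delta/4$.

Every other center satisfies $w(u-c)\le e^{\varepsilon_1}w(u+v-c)$. Also $Z(u+v)/Z(u)\le e^{10\gamma}=e^{\eta\varepsilon}$ by (3). So its probability under $u$ is at most $e^\varepsilon$ times its probability under $u+v$. ∎

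### 4.4 Accuracy

**Lemma 4.4.** Mechanism 1 is $(\alpha,0)$-accurate.

*Proof.* The displacement $z=u(x)-c$ lies in $Y$. The error is at most $(\|\bar z\|_\infty+|z_0|)/2\le(r_3+T/\varepsilon_1)/2=\alpha$. ∎

## 5 A polynomial time mechanism

*Proof of Theorem 1.4.* Combine Lemmas 5.2, 5.3 and 5.4 with Lemma 2.1. ∎

We use the diagonal shifts of [Ghe25], a device that goes back to Saks and Zhou [SaZ99]. The shift and the grid cell are selected together, with a penalty for shifts that put many counts near a boundary. Lemma 5.1 is a two-sided relative of [GKKM26, Lemma 3.5].

### 5.1 The algorithm

The notation of this section is local to it. We may assume that $1/\delta$ is a power of two. Put
$$g=\lceil2/\varepsilon\rceil,\qquad B=1+1/g,\qquad A=2g(s+1),\qquad T=\lceil g(1+1/s)\log(8L/\delta)\rceil,$$
where $L$ is the least power of two for which $L\ge4Ad$ and $L\ge2T$. Then $L=O((sd+\log\frac1{\varepsilon\delta})/\varepsilon)$, $B^2\le e^\varepsilon$ and $B^g\ge2$.

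For $\omega\in\{0,\dots,L-1\}$, the *cells* of shift $\omega$ are the sets $\omega\mathbf 1+Lz+\{0,\dots,L-1\}^d$ with $z\in\mathbb Z^d$. Let $v=\mathrm{sum}(x)$, and let $t_i=(v_i-\omega)\bmod L$. The *margin* of coordinate $i$ is $\min\{t_i+1,L-t_i\}$, its distance to the next interval of the grid. Let $m_1\le\dots\le m_d$ be the sorted margins, and define the penalty
$$D(\omega)=\max\big\{0,\ \max_j(Aj-m_j)\big\}.$$
The *cost* of a cell $C$ of shift $\omega$ is $\max\{D(\omega),\mathrm{dist}_\infty(v,C)\}$.

> **Mechanism 2.** Among the cells of all shifts with cost at most $T$, choose one with probability proportional to $B^{-\mathrm{cost}}$. Return its center.

**Lemma 5.1.** Some cell has cost zero. At most $S=L\cdot2^{2T/A}$ cells have cost at most $T$.

*Proof.* Suppose that $D(\omega)>0$ for every $\omega$. Then each $\omega$ has an index $j$ with $m_j<Aj$. The arc $\{\omega-m_j,\dots,\omega+m_j-1\}$ of $\mathbb Z_L$ contains $\omega$ and has length less than $2Aj$. It also contains $v_i\bmod L$ for at least $j$ indices $i$.

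A minimal cover of $\mathbb Z_L$ by such arcs covers each residue at most twice. Summing their lengths gives $L<2A\cdot2d$, a contradiction. So some shift has penalty zero, and its cell containing $v$ has cost zero.

Next fix $\omega$, and let $N_t$ be the number of margins that are at most $t$. For $t\le T\le L/2$, exactly $2^{N_t}$ cells of this shift lie within distance $t$ of $v$. If $D(\omega)\le T$, then $AN_T-T\le T$. Summing over $\omega$ proves the second claim. ∎

### 5.2 Privacy

**Lemma 5.2.** Mechanism 2 is $(\varepsilon,\delta/2)$-DP.

*Proof.* Between adjacent datasets, each margin changes by at most one. The same then holds for the sorted margins, the penalties and the costs. The cells of cost exactly $T$ have total weight at most
$$S\,2^{-T/g}=L\,2^{-Ts/(g(s+1))}\le\delta/8.$$

Let $w,w'$ be the weights on the two datasets, with totals $Z,Z'\ge1$. For every set $E$ of cells, $w(E)\le Bw'(E)+\delta/8$. By symmetry, $Z'\le BZ+\delta/8$. Since $B\le3/2$,
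$$\frac{w(E)}Z\le B\Big(B+\frac\delta8\Big)\frac{w'(E)}{Z'}+\frac\delta8\le e^\varepsilon\frac{w'(E)}{Z'}+\frac\delta2.\qquad∎$$

### 5.3 Time and randomness complexity

**Lemma 5.3.** For Mechanism 2, the sampler of Lemma 2.1 uses at most $(1+1/s)\log(L/\delta)+O(1)$ bits and runs in time $\mathrm{poly}(n,d,L)$.

*Proof.* The first claim follows from $S\le2L(8L/\delta)^{1/s}$.

For the second, fix a shift with $D(\omega)\le T$. Index its cells within distance $T$ by the integers below $2^{N_T}$. The $j$th least significant bit says whether the coordinate with margin $m_j$ moves to its neighboring interval. The cells within distance $t$ are then exactly those with index below $2^{N_t}$.

So the list of all eligible cells splits into at most $L(T+1)$ runs, with constant weight on each run. The lengths and weights of the runs are explicit rationals with $\mathrm{poly}(d,L)$ bits. We locate the random point by scanning the runs and performing one division. ∎

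### 5.4 Accuracy

**Lemma 5.4.** Mechanism 2 is $(L,0)$-accurate.

*Proof.* The chosen cell is within $T\le L/2$ of $v$, and its center is within $L/2$ of each of its points. ∎

## 6 Small datasets

A small dataset has few rows, so most centers are well behaved in the direction of every row it contains. We handle the remaining centers by Lipschitz extension [McS34], a tool brought to privacy in [BBDS13, KNRS13]. This makes the gentle slope of Section 4 unnecessary.

*Proof of Theorem 1.5.* Keep $\eta,\nu,u,p,\varepsilon_1,T,\kappa,\gamma,P$ and $V$ from Section 4, and again assume $\alpha\le d^2/\varepsilon$. Now $\rho=O(1)$, so $\kappa=\Omega(1)$. Put $k=\lceil T/\varepsilon_1\rceil$, $r=2\alpha-2k$ and $b=r-2k-\kappa k$. Note that $k/\alpha=O(\Lambda/d)=o(1/p)$. Define
$$F(\bar z)=\max\{\|\bar z\|,b\},\qquad\psi(z)=\min\big\{T,\ \varepsilon_1\max\{|z_0|,(F(\bar z)-b)/\kappa\}\big\}.$$

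**The algorithm.** Fix a center $c$ and write $z=u(x)-c$. Call $x$ *tame* for $c$ if $F(\bar z\pm k\bar v)\le F(\bar z)+\kappa k$ for every vector $\bar v=2a-\mathbf 1$ with $a$ a row of $x$.

Suppose $x$ is tame, and let $\sigma$ be the sum of $j\le k$ such vectors. Convexity gives $F(\bar z\pm\sigma)\le F(\bar z)+\kappa j$. It also gives $F(\bar z-\sigma)\ge2F(\bar z)-F(\bar z+\sigma)\ge F(\bar z)-\kappa j$. So deleting $j\le k$ rows changes $F$ by at most $\kappa j$.

It follows that $\psi(u(x)-c)$ is $\varepsilon_1$-Lipschitz on tame datasets. For distances up to $k$, pass through a longest common subsequence. For larger distances, use $0\le\psi\le T\le\varepsilon_1k$. Therefore
$$\varphi_c(x)=\min\Big\{T,\ \inf_{x'\text{ tame}}\big(\psi(u(x')-c)+\varepsilon_1d_{\rm ID}(x,x')\big)\Big\}$$
is $\varepsilon_1$-Lipschitz on all datasets, and equals $\psi(u(x)-c)$ on tame ones. The mechanism chooses $c\in\mathcal C$ with weight $e^{-\varphi_c(x)}\mathbf 1[\varphi_c(x)<T]$ and returns $(\bar c+c_0\mathbf 1)/2$. We specify $\mathcal C$ below.

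**Accuracy.** If $\varphi_c(x)<T$, then some $x'$ within distance $k$ of $x$ has $\psi(u(x')-c)<T$. So $z$ lies in $Y'=\{|z_0|\le2k,\ \|\bar z\|\le r\}$, and the error is at most $(r+2k)/2=\alpha$.

**The centers.** Let $\lambda=n\nu^4/V(b)$. For $\bar v\in\{\pm1\}^d$, let
$$E'_{\bar v}=\{z\in Y':\ F(\bar z+k\bar v)>F(\bar z)+\kappa k\}.$$
On this set, $\|\bar z+k\bar v\|>\|\bar z\|+\kappa k$ and $\|\bar z\|\ge b-2k\ge(1-1/p)r$. Lemma A.1, applied to $\bar z/k$ with radius $r/k=\omega(p)$, gives $\mathrm{vol}(E'_{\bar v})\le\delta^{\omega(1)}\mathrm{vol}(Y')$. Since $V(r)/V(b)\le e^{3kd/b}=\delta^{-O(1)}$, we get $\lambda\,\mathrm{vol}(E'_{\bar v})\le1$.

Choose $\mathcal C$ by Lemma 2.2, applied to $w'=e^{-\psi}\mathbf 1[\psi<T]$, to $\mathbf 1[\psi<T]$, and to the indicators of the sets $E'_{\bar v}$. Again $\Gamma\le\nu^2$. If the weight of $c$ differs from $w'(z)$, then $z$ lies in one of the at most $2n$ sets $E'_{\pm\bar v}$ given by the rows of $x$. This happens for at most $4n\nu^2$ centers.

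**Privacy and randomness.** Let $\mu=\lambda\int w'\ge n\nu^4/2$. On every dataset of at most $n$ rows, the total weight is within $3\gamma\mu$ of $\mu$. The support has size at most
$$4k\lambda V(b+\kappa k)+5n\nu^2\le4kn\nu^4e^{4\eta\Lambda}+5n\nu^2\le\delta^{-5\eta}.$$
Centers of cost at least $T-1$ therefore have total probability at most $\delta^{-5\eta}e^{1-T}\le\delta/2$. The probability of any other center is at most $e^{\varepsilon_1+10\gamma}=e^\varepsilon$ times its probability on an adjacent dataset.

Lemma 2.1 gives $R_0\le(1+5\eta)\log(1/\delta)+4$, and $\eta$ was arbitrary. ∎

## A Moving a random point of an $\ell_p$ ball

The proof below uses the classical comparison of the $\ell_p$ ball with a product measure; see [SZ90].

**Lemma A.1.** Let $\max\{2,\ln d\}\le p\le d$, $0<\kappa\le1$, $\kappa r\ge5000p$ and $v\in\{\pm1\}^d$. If $z$ is uniform in the $\ell_p$ ball of radius $r$ in $\mathbb R^d$, then
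$$\Pr\big[\|z\|\ge(1-1/p)r\ \text{ and }\ \|z+v\|>\|z\|+\kappa\big]\le3\sqrt d\,\exp\Big(-\frac{\kappa^2d}{25000\,p}\Big).$$

*Proof.* By symmetry, take $v=\mathbf 1$. Let $m=d/p$ and $h=m^{1/p}/r\le e/r$. Then $hz$ is uniform in the ball of radius $m^{1/p}$. On the event in question, convexity of $t\mapsto t^p$ gives
$$\|hz+h\mathbf 1\|^p-\|hz\|^p\ge p\,\|hz\|^{p-1}h\kappa\ge\frac{d\kappa}{er}.$$

Let $G$ have independent coordinates with density $e^{-|t|^p}/C_p$, where $C_p=2\Gamma(1+1/p)\ge1$ and $\Gamma$ now denotes the gamma function. The ball of radius $m^{1/p}$ has volume $m^mC_p^d/\Gamma(1+m)$. On this ball, the density of $G$ is at least $e^{-m}/C_p^d$. By Stirling's formula, the density of $hz$ is therefore at most $e^m\Gamma(1+m)/m^m\le3\sqrt d$ times that of $G$. It remains to bound $\Pr[\sum_iX_i\ge d\kappa/(er)]$, where $X_i=|G_i+h|^p-|G_i|^p$.

Put $\xi=\kappa r/(5000p)\ge1$. Then $\xi ph\le1/10$. With $t=|G_i|+h$, we have
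$$|X_i|\le ph\,t^{p-1},\qquad\xi|X_i|\le\frac{1+t^p}{10},\qquad t^p\le e\,(1+|G_i|^p).$$
Since $1/e-1/10>1/4$, these imply
$$\mathbb E\big[X_i^2e^{\xi|X_i|}\big]\le2e^{1.1}p^2h^2\int_0^\infty t^{2p-2}e^{-t^p/4}\,dt\le2e^{1.1}p^2h^2\cdot\frac{16}p\le\frac{740\,p}{r^2}.$$

Translation invariance of the integral gives $\mathbb Ee^{-X_i}=1$. The inequality $e^y\le1+y+y^2e^{|y|}/2$ then gives $\mathbb EX_i\le\frac12\mathbb E[X_i^2e^{|X_i|}]$. Applying the same inequality to $\xi X_i$ yields
$$\mathbb Ee^{\xi X_i}\le1+\xi^2\,\mathbb E\big[X_i^2e^{\xi|X_i|}\big]\le\exp(740\,\xi^2p/r^2).$$
By Markov's inequality, the remaining probability is at most
$$\exp\Big(\frac{740\,\xi^2pd}{r^2}-\frac{\xi d\kappa}{er}\Big)\le\exp\Big(-\frac{\kappa^2d}{25000\,p}\Big).\qquad∎$$
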